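# The critical width of regularized deep networks is quadratic in the sample size

Claude

*Autonomous unpublished manuscript*

## Abstract

A two-layer ReLU network trained with weight decay on $n$ scalar labels attains its infinite-width optimum with $n$ neurons, and its sublevel sets are connected with $n+1$. We determine the order of the corresponding critical widths for fully connected networks of every depth. From width $n(n+1)/2+1$ on, adding neurons changes neither the optimal value nor the connected components of any sublevel set. This order cannot be improved at any depth $L\ge3$, even with one output and six inputs: on an open set of datasets, every optimal network has at least $(1/64-o(1))n^2$ neurons in its first layer. Linear width is nevertheless enough approximately. At width $m\ge 8n$, the optimal value and every barrier level are within a factor $1+O(n/m)$ of their infinite-width values, independently of depth and data. For vector outputs, the rate $n/m$ for the optimal value is sharp.

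## 1 Introduction

How wide must a network be before further neurons stop improving its loss landscape? For two-layer networks with weight decay and scalar output, convex duality gives a precise answer. Kim, Mishkin and Pilanci (2025) describe a *staircase of connectivity*: the optimum is reached at a critical width $m^*\le n$, the optimal set changes topology as the width grows, and all sublevel sets are connected from width $n+1$ on. Beyond two layers, their results cover parallel architectures and slices of the optimal set in which all but two layers are frozen.

We study the standard deep architecture, with every layer trained and penalized. Here $n(n+1)$ neurons per layer are known to reach the optimum. The known quadratic lower bound, however, uses $n$ outputs and hence $n^2$ labels (Jacot et al., 2022). With one output there are only $n$ labels, and weight decay favors low rank, so one might expect the critical width to remain linear. We show that it does not.

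Our findings are:

• **The staircase at any depth:** The connected components of every sublevel set stabilize at width $n(n+1)/2+1$. They are then the components of a width-independent set of kernel matrices.

• **Quadratic width is necessary:** For scalar regression, the worst-case critical width jumps from $O(n)$ at depth two to $\Theta(n^2)$ at every larger depth. This happens in fixed input dimension, at every regularization strength, and on an open set of datasets.

• **Linear width is approximately sufficient:** Any network can be compressed to width $m\ge n$ without changing its training predictions, while its squared norm grows by at most a factor $m/(m-n+1)$. Paths of networks can be compressed in the same way. The factors do not depend on depth.

• **Generalizations:** The rate $n/m$ is optimal for vector outputs. An arbitrarily small generic penalty on the activations makes the optimal set connected at quadratic width.

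Section 2 reformulates training in terms of kernels. Section 3 states the two main theorems, Section 4 gives the generalizations, and Section 5 concludes. Complete proofs are in the appendix.

### 1.1 Related Work

**Convex reformulations and connectivity.** The two-layer theory rests on Haeffele and Vidal (2017), Pilanci and Ergen (2020), Wang et al. (2022), Mishkin and Pilanci (2023) and Kim et al. (2025). Zhang et al. (2026) extend two-layer connectivity to optimizer-induced norms. Strong duality extends to parallel deep networks with a modified regularizer, but can fail for standard ones (Wang et al., 2023). Without regularization, one layer of linear width connects the sublevel sets of suitable deep networks (Nguyen, 2019; 2021). Those paths do not control the norm.

**Width of optimal deep networks.** The closest work is Jacot et al. (2022). They reformulate weight decay in terms of covariances before and after each activation, and prove the bound $n(n+1)$. They also give a shallow example with $n$ inputs and $n$ outputs that needs $n^2/4$ neurons. Section 2 is a variant of their reformulation, and Theorem 1(iii) only halves their bound. Shenouda et al. (2024) bound widths by products of feature ranks, and Ongie and Parhi (2026) develop the function-space theory. We know of no earlier superlinear lower bound for scalar output.

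**Tools.** We use pruning by linear dependence and exchanges with one spare neuron as in Mishkin and Pilanci (2023), Kim et al. (2025) and Simsek et al. (2021). Lemma B.1 is the leveraged volume sampling of Dereziński et al. (2018); see also Nikolov et al. (2019). Mariet and Sra (2016) used determinantal sampling to prune networks. Our lower bound starts from a path-norm inequality in the style of Neyshabur et al. (2015). It pins breakpoints with collinear data, as do Bertschinger et al. (2023).

### 1.2 Problem Setting and Notations

Let $X\in\mathbb R^{n\times d}$ be the data matrix. A network $\theta=(W_1,\dots,W_L)$ of depth $L\ge2$ computes
$$h_0(x)=x,\qquad h_l(x)=(W_lh_{l-1}(x))_+\quad(l<L),\qquad f_\theta(x)=W_Lh_{L-1}(x).$$
As in the deep model of Kim et al., there are no biases. On the data we write $H_0=X^T$, $Z_l=W_lH_{l-1}$ and $H_l=(Z_l)_+$. The objective is
$$\mathcal L(\theta)=\ell(Z_L)+\frac\beta2\|\theta\|^2,\qquad \|\theta\|^2=\sum_{l=1}^L\|W_l\|_F^2 .$$
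Here $\beta>0$ and $\ell\ge0$ is continuous. The number of outputs is arbitrary unless stated otherwise. The squared loss is $\frac12\|Z_L-Y\|_F^2$.

Let $\Theta(m)$ be the space of networks whose hidden layers all have width $m$. Padding with zeros embeds $\Theta(m)$ in $\Theta(M)$ for $M\ge m$. Put
$$\mathcal S_\lambda(m)=\{\theta\in\Theta(m):\mathcal L(\theta)\le\lambda\},\qquad p^*(m)=\min_{\Theta(m)}\mathcal L,\qquad p^*=\inf_m p^*(m),$$
and let $\Theta^*(m)$ be the set of minimizers at width $m$. Sublevel sets are compact. For the squared loss they are semialgebraic, so their connected components are path connected.

We study two critical widths:

- $m^*$ is the least $m$ with $p^*(m)=p^*$.
- $m^\sharp$ is the least $m$ such that, for all $M\ge m$ and all $\lambda$, the inclusion $\mathcal S_\lambda(m)\subseteq\mathcal S_\lambda(M)$ induces a bijection of connected components.

For a vector, $|\cdot|$ is the Euclidean norm. For a matrix, $|W|$ is the entrywise absolute value. Throughout,
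$$N=\frac{n(n+1)}2,\qquad \gamma_k=\frac{k}{k-n+1}\quad(k\ge n).$$

## 2 Kernel Reformulations

Let $z_{lj}\in\mathbb R^n$ be the $j$-th row of $Z_l$, and call $K_l=H_l^TH_l$ the *kernel* of layer $l$. For a positive semidefinite $K$, set $\|z\|_K^2=z^TK^\dagger z$ if $z\in\operatorname{range}K$, and $\|z\|_K^2=\infty$ otherwise.

A list of matrices $Z=(Z_1,\dots,Z_L)$ is realized by a network exactly when
$$R(Z)=\sum_{l=1}^L\sum_j\|z_{lj}\|^2_{K_{l-1}}\tag{1}$$
is finite. Its realizations form an affine space. The one of least norm is $W_l=Z_lK_{l-1}^\dagger H_{l-1}^T$, and its squared norm is $R(Z)$. We call it the *reduced* network. Moving linearly from a network to its reduction does not increase $\mathcal L$. The reduced network depends continuously on $Z$ as long as the kernels keep their ranks.

Once the kernels are fixed, the layers in (1) decouple, and each is subject to $N$ linear constraints. Define
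$$\pi(\theta)=(K_1,\dots,K_{L-1},Z_L).$$

**Proposition 1.** *For every $\lambda$, the image $\mathcal K_\lambda=\pi(\mathcal S_\lambda(m))$ is the same for all $m\ge N$. For $m\ge N+1$, every fiber of $\pi:\mathcal S_\lambda(m)\to\mathcal K_\lambda$ is path connected.*

## 3 Fully connected deep neural networks

### 3.1 The staircase of connectivity at any depth

**Theorem 1** (The deep staircase). *For every depth, dataset and loss, the following hold.*

*(i) If $m\ge n$, then for every network $\theta$ of any width there is $\theta'\in\Theta(m)$ with the same training predictions and $\|\theta'\|^2\le\gamma_m\|\theta\|^2$. Hence $p^*(m)\le\gamma_m\,p^*$.*

*(ii) Let $m\ge4n$ and $\gamma=\gamma_{\lfloor m/4\rfloor}$. If $\theta,\theta'\in\Theta(m)$ lie in one component of $\mathcal S_\lambda(M)$ for some $M\ge m$, then they lie in one component of $\mathcal S_{\gamma\lambda}(m)$.*

*(iii) If $m\ge N$, then $p^*(m)=p^*$.*

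*(iv) If $m\ge N+1$, then for every $\lambda$ the map $\pi$ induces a bijection between the components of $\mathcal S_\lambda(m)$ and those of $\mathcal K_\lambda$. Hence $m^\sharp\le N+1$.*

Parts (iii) and (iv) follow from Proposition 1. For (i), we subsample and reweight the neurons of each layer. The cost of a layer is linear in its own sampling weights and depends on the previous layer only through an inverse kernel. Volume sampling does not increase the expected weights, and it inflates the expected inverse by at most $\gamma_m$. Errors therefore do not compound with depth. For (ii), we also show how to pass continuously from one subsample to another.

Part (ii) gives an absolute bound on barriers at linear width.

**Corollary 1.** *If $\ell$ is convex and $m\ge4n$, then $\mathcal S_\lambda(m)$ is contained in one component of $\mathcal S_{\lambda'}(m)$, where $\lambda'=2^{1-2/L}\gamma_{\lfloor m/4\rfloor}\lambda$.*

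### 3.2 Quadratic width is necessary for scalar output

**Theorem 2** (Quadratic lower bound). *Let $L\ge3$ and $\beta>0$, let $r\ge4$ be even, and let $n\ge8r+4$. For the squared loss, there is a nonempty open set of datasets $(X,y)\in\mathbb R^{n\times6}\times\mathbb R^n$ with the following properties.*

*(i) Every network with $\mathcal L(\theta)=p^*$, whatever its widths, has at least $r^2+1$ nonzero neurons in its first layer.*

*(ii) At width $m=r^2+1$, the $m!$ first-layer permutations of any minimizer lie in distinct components of $\Theta^*(m)$. At width $m+1$, they are joined by paths of constant objective.*

**Corollary 2.** *Consider scalar regression with the squared loss, $L\ge3$ and $d\ge6$. The largest values of $m^*$ and of $m^\sharp$ over datasets of size $n$ both lie between $(1/64-o(1))n^2$ and $n(n+1)/2+1$.*

For $L=2$, the corresponding upper bounds are $n$ and $n+1$ (Kim et al., 2025).

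The extra layer matters because one data point can lie on the kink of many second-layer neurons at once. A single label then constrains each of these neurons separately. The construction uses this in three stages.

1. About $2r$ points restrict the first layer to a grid of $r^2$ directions $\omega_{ij}$, together with one inhibitory direction. They leave much freedom in how mass is distributed on the grid.
2. Another $4r$ points make the second layer distinguish the $r$ rows of the grid.
3. The last $2r$ points prevent every second-layer neuron from distinguishing the $r$ columns.

The last two requirements are met at least cost only if row and column are independent under the mass distribution. Independence forces all $r^2$ directions to be present.

## 4 Generalizations

### 4.1 Vector-valued networks

Theorem 1(i) allows any number of outputs. In that generality its rate is optimal, up to a constant, from linear to quadratic width.

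**Proposition 2.** *Let $n$ be divisible by $4$, and let $n\le m\le n^2/128$. There is a two-layer regression problem with $n$ samples, four inputs, $n/2$ outputs and some $\beta>0$ for which $p^*>0$ and*
$$p^*(m)\ge\Big(1+\frac{n}{1200\,m}\Big)p^* .$$

### 4.2 Penalized activations

For a convex loss, a disconnection of the optimal set that survives width $N+1$ must be a tie between different kernels. A generic quadratic penalty on the activations breaks such ties while preserving the permutation symmetry.

**Corollary 3.** *Let $\ell$ be convex and $m\ge N+1$. For every dataset and almost every tuple of positive definite $n\times n$ matrices $(A_1,\dots,A_{L-1})$, the minimizers of $\mathcal L(\theta)+\sum_l\operatorname{tr}(A_lK_l)$ over $\Theta(m)$ form a path-connected set.*

## 5 Conclusion

Deep networks with weight decay have two scales of width. Width $O(n/\varepsilon)$ reproduces the optimal value and barrier levels of arbitrarily wide networks within a factor $1+\varepsilon$. Reproducing them exactly takes width $\Theta(n^2)$ in the worst case, even for scalar regression in fixed dimension.

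Several questions remain open. Theorem 2 gives a strictly positive gap below quadratic width but does not estimate it, so we do not know whether the rate $n/m$ is sharp for one output. The construction forces only the first layer to be wide. The constants $1/64$ and $1/2$ do not match. Finally, we do not know the critical width for random data.

# Appendix

## A Proofs in Section 2

**Lemma A.1.** *Suppose a hidden layer has an empty slot, that is, a neuron whose incoming and outgoing weights vanish. Then every permutation of that layer is reached by a path on which $\pi(\theta)$ and $\|\theta\|$ are constant.*

*Proof.* To move a neuron into the empty slot, multiply its incoming and outgoing weights by $\cos\tau$, and place a copy multiplied by $\sin\tau$ in the slot, for $0\le\tau\le\pi/2$. This preserves the kernel, the next preactivations and the norm. Such moves generate all permutations. ∎

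**Proof of Proposition 1.** Fix a value of $\pi$. We may work with reduced networks. Since the kernels are fixed, these depend continuously on $Z$. Hidden layer $l$ may be any list of vectors $z_j\in\operatorname{range}K_{l-1}$ with $\sum_j(z_j)_+(z_j)_+^T=K_l$. Its cost is $\sum_j\|z_j\|_{K_{l-1}}^2$, independently of the other layers. So we treat one layer at a time. First shrink to zero every $z_j$ with $(z_j)_+=0$.

Take two networks in the fiber, and let $z_1,\dots,z_q$ list the remaining neurons of both in layer $l$. The set
$$P=\Big\{c\in\mathbb R^q_{\ge0}:\ \sum_jc_j(z_j)_+(z_j)_+^T=K_l\Big\}$$
is a polytope, since taking traces shows that it is bounded. A point $c$ represents the layer with neurons $\sqrt{c_j}\,z_j$, whose cost is linear in $c$. There are $N$ equations. Hence vertices have at most $N$ nonzero coordinates, and points on edges have at most $N+1$.

From any $c\in P$, move linearly to a cheapest vertex of the smallest face containing $c$. This increases neither the cost nor the support. So every network can be pruned to width $N$ within its fiber, without increasing $\mathcal L$ or the number of nonzero neurons in any layer. This proves the first claim.

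Every vertex of $P$ has an edge path of nonincreasing cost to the optimal face, and the graph of that face is connected. Both layers can therefore be moved to the same vertex. When $m\ge N+1$, these paths fit in $m$ slots: each coordinate that becomes positive is given an empty slot. The two resulting layers differ by a permutation and have an empty slot, so Lemma A.1 joins them. ∎

## B Proofs in Section 3.1

**Proof of Theorem 1(iii) and (iv).** Part (iii) is immediate from Proposition 1. A continuous surjection between compact metric spaces with connected fibers induces a bijection of components. Apply this to $\pi$, and note that padding does not change $\pi$. ∎

For (i) and (ii), fix $k\ge n$ and write $\gamma=\gamma_k$.

**Lemma B.1** (Volume sampling). *Let $K=\sum_jy_jy_j^T$ with $y_j\in\mathbb R^n$, and put $K(c)=\sum_jc_jy_jy_j^T$. There is a random vector $c\ge0$, taking finitely many values, that always has at most $k$ nonzero entries and satisfies $\operatorname{range}K(c)=\operatorname{range}K$, such that*
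$$\mathbb E\,c_j\le1\quad\text{for all }j,\qquad \mathbb E\|z\|_{K(c)}^2\le\gamma\|z\|_K^2\quad\text{for all }z .$$

*Proof.* If $K=0$, take $c=0$. Otherwise work in $\operatorname{range}K$, of dimension $\varrho\le n$, and put $u_j=K^{-1/2}y_j$. Draw $j_1,\dots,j_k$ independently with probabilities $q_j=|u_j|^2/\varrho$. Let $v_i=u_{j_i}/|u_{j_i}|$ and $A=\sum_iv_iv_i^T$. Then $\mathbb Ev_iv_i^T=I/\varrho$.

By the Cauchy–Binet formula and independence, the compression of $A$ to any $s$-dimensional subspace has expected determinant $k(k-1)\cdots(k-s+1)\varrho^{-s}$. For a unit vector $x$, the number $x^T\operatorname{adj}(A)x$ is the determinant of the compression to $x^\perp$.

Now reweight the law of $(j_1,\dots,j_k)$ by $\det A/\mathbb E\det A$, and write $\tilde{\mathbb E}$ for the new expectation. Under the new law $A$ is invertible, and
$$\tilde{\mathbb E}\,x^TA^{-1}x\le\frac{\mathbb E\,x^T\operatorname{adj}(A)x}{\mathbb E\det A}=\frac{\varrho}{k-\varrho+1}.$$
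With $A'=A-v_iv_i^T$, we have $\det A=\det A'+v_i^T\operatorname{adj}(A')v_i$. The compression formula for $A'$ shows that $\mathbb E[\det A\mid j_i]$ is constant. So each $j_i$ still has law $q$ after reweighting.

Set $c_j=\#\{i:j_i=j\}/(kq_j)$, and $c_j=0$ if $q_j=0$. Then $\tilde{\mathbb E}c_j\le1$ and $K^{-1/2}K(c)K^{-1/2}=(\varrho/k)A$. The claim follows because $k/(k-\varrho+1)\le\gamma$. ∎

Fix a network with preactivations $z_{lj}$. A *selection* is a tuple $c=(c^1,\dots,c^{L-1})$ of nonnegative weights on its hidden neurons. We put $c^0=\mathbf 1$ and $c^L=\mathbf 1$. The selection replaces $z_{lj}$ by $\sqrt{c^l_j}\,z_{lj}$ and keeps the output. By (1), its cost is
$$R(c)=\sum_{l=1}^LT_l(c^{l-1},c^l),\qquad T_l(a,b)=\sum_jb_j\|z_{lj}\|^2_{K_{l-1}(a)},$$
with $0\cdot\infty=0$. The function $T_l$ is convex in $a$ and linear in $b$. When $R(c)<\infty$, we identify $c$ with its reduced network.

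**Lemma B.2.** *Suppose $c$ and $c'$ have finite cost and differ only in layer $l$. Then their networks are joined by a path with constant training predictions and squared norm at most $\max\{R(c),R(c')\}$. The path uses only neurons in the union of the two supports.*

*Proof.* Drop the superscript $l$. Neuron $j$ in the union has incoming weights $\sqrt{c_j}\,w_j$ and $\sqrt{c'_j}\,w_j$ in the two networks, for a common $w_j$. Let $o_j,o_j'$ be its outgoing weights. They vanish when $c_j=0$ and $c_j'=0$, respectively.

Put $c_j(\tau)=(1-\tau)c_j+\tau c_j'$. Give the neuron incoming weights $\sqrt{c_j(\tau)}\,w_j$ and outgoing weights
$$o_j(\tau)=\frac{(1-\tau)\sqrt{c_j}\,o_j+\tau\sqrt{c'_j}\,o'_j}{\sqrt{c_j(\tau)}} .$$
This extends continuously to $[0,1]$ and preserves the next preactivations. By Cauchy–Schwarz, $|o_j(\tau)|^2\le(1-\tau)|o_j|^2+\tau|o_j'|^2$. ∎

For $1\le l\le L$, define
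$$P_l(c)=\gamma\sum_{i<l}T_i(\mathbf 1,\mathbf 1)+\gamma\,T_l(\mathbf 1,c^l)+\sum_{i>l}T_i(c^{i-1},c^i).$$
Call $c$ *$\Lambda$-good* if it selects at most $k$ neurons in each hidden layer and $P_l(c)\le\Lambda$ for all $l$.

**Lemma B.3.**

*(a) There is a $\gamma R(\mathbf 1)$-good selection that preserves the range of every kernel.*

*(b) Every $\Lambda$-good selection is joined to $\mathbf 1$ by a path with constant training predictions and squared norm at most $\Lambda$.*

*(c) Any two $\Lambda$-good selections are joined by such a path, made of finitely many pieces that each use at most $4k$ neurons per layer.*

*Proof.* (a) We have $P_L=\gamma R(\mathbf 1)$. Choose $c^{L-1},\dots,c^1$ in this order. If $c^l$ is drawn as in Lemma B.1, then $\mathbb EP_l\le P_{l+1}$. So some outcome satisfies $P_l\le P_{l+1}$.

(b) The selection $(\mathbf 1,\dots,\mathbf 1,c^l,\dots,c^{L-1})$ costs at most $P_l(c)$. Apply Lemma B.2 to consecutive values of $l$.

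(c) Let $c,c'$ be the two selections. We construct a third one, $e$, starting from $e^0=\mathbf 1$. Suppose $e^{l-1}$ has been chosen and preserves the range of $K_{l-1}$. Consider the three inequalities
$$T_l(e^{l-1},e^l)+T_{l+1}(e^l,b)\le T_l(e^{l-1},\mathbf 1)+\gamma\,T_{l+1}(\mathbf 1,b),\qquad b\in\{\mathbf 1,c^{l+1},c'^{\,l+1}\}.\tag{2}$$
They hold in expectation when $e^l$ is drawn as in Lemma B.1.

Among probability distributions on the outcomes, minimize the third expectation subject to the first two inequalities. This linear program has an optimal solution supported on at most three outcomes. Let $e^l$ be its mean. By convexity, $e^l$ satisfies (2). It preserves the range of $K_l$ and has at most $3k$ nonzero entries.

Add (2) for layers $1,\dots,l-1$ with $b=\mathbf 1$ and for layer $l$ with $b=c^{l+1}$. The sum telescopes and gives
$$R(e^1,\dots,e^l,c^{l+1},\dots,c^{L-1})\le P_{l+1}(c)\le\Lambda .$$
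Also $R(c)\le P_1(c)\le\Lambda$. Lemma B.2 now joins $c$ to $e$, one layer at a time, with at most $4k$ neurons per layer. The same argument joins $c'$ to $e$. ∎

**Proof of Theorem 1(i).** Apply Lemma B.3(a) with $k=m$. Then $R(c)\le P_1(c)\le\gamma_m\|\theta\|^2$. ∎

**Proof of Theorem 1(ii).** Take $k=\lfloor m/4\rfloor$ and $\eta>0$. Connected open sets are path connected, so there is a path $\theta(s)$ from $\theta$ to $\theta'$ in $\Theta(M)$ with $\mathcal L<\lambda+\eta$.

We first make the ranks constant along this path. Let $U_l\subseteq\mathbb R^n$ be the span of the layer-$l$ activation vectors of all networks. Placing finitely many networks side by side gives one network $\theta^\circ$ whose activations span every $U_l$. Set its output weights to zero, and scale it so that $\|\theta^\circ\|^2\le\eta$. Let $\tilde\theta(s)$ consist of $\theta(s)$ and $\theta^\circ$ side by side. Its kernels have range $U_l$ for every $s$. Put $\Lambda(s)=\gamma\|\tilde\theta(s)\|^2+\eta$.

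At each $s_0$, Lemma B.3(a) gives a selection for $\tilde\theta(s_0)$. For $s$ near $s_0$, its kernels still have range $U_l$. Its network and its quantities $P_l$ therefore vary continuously, and it remains $\Lambda(s)$-good. By compactness, $[0,1]$ splits into finitely many closed intervals with one such selection on each. We switch selections at the breakpoints by Lemma B.3(c).

At $s=0$, apply Lemma B.3(a) and (b) to $\theta$ itself. This joins $\theta$, through its reduction and within $\Theta(m)$, to a $\gamma\|\theta\|^2$-good selection of its own neurons. Adding $\theta^\circ$ only enlarges the full kernels, so it raises each $P_l$ by at most $\gamma\|\theta^\circ\|^2$. This selection is thus $\Lambda(0)$-good for $\tilde\theta(0)$, and Lemma B.3(c) joins it to the selection of the first interval. Do the same at $s=1$.

Between the two endpoint selections, the path has finitely many pieces, each using at most $4k\le m$ neurons per layer. Assigning slots piece by piece places it in $\Theta(m)$. It ends at a permutation of the selection from $\theta'$, which Lemma A.1 corrects.

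Since $\ell\ge0$, the objective along the whole path is at most $\gamma\lambda+O(\eta)$. Hence, for every $\eta'>0$, the component of $\theta$ in $\mathcal S_{\gamma\lambda+\eta'}(m)$ contains $\theta'$. A nested intersection of compact connected sets is connected, which finishes the proof. ∎

**Proof of Corollary 1.** Take $\theta,\theta'\in\mathcal S_\lambda(m)$, and place $(1-\tau)^{1/L}\theta$ and $\tau^{1/L}\theta'$ side by side. The output is $(1-\tau)f_\theta+\tau f_{\theta'}$. By convexity, the objective is at most
$$\big((1-\tau)^{2/L}+\tau^{2/L}\big)\lambda\le2^{1-2/L}\lambda .$$
Lemma A.1 returns $\theta'$ to its original slots. Now apply Theorem 1(ii). ∎

## C Proofs in Section 3.2

### C.1 A certificate with $r^2+1$ optimal directions

Write $\mathbb R^6$ as an orthogonal sum of three planes, and let $\mathbf e_1,\mathbf e_2$ be an orthonormal basis of the first. Let $\xi_1,\dots,\xi_{2r}$ be the vertices of two regular $r$-gons, inscribed in the unit circles of the second and third planes.

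The norm of $\sum_{b\in S}\xi_b$ is largest exactly when $S$ consists of $r/2$ consecutive vertices of each polygon. Indeed, adding or removing one vertex shows that a maximal sum has positive inner product with the vertices in $S$ and negative inner product with the others. By symmetry, all such sets give the same norm. Call them $S_{ij}$, for $i,j\in[r]$.

These sets have equal size. So for a small $\eta>0$, which we now fix, they are also exactly the maximizers of $|\sum_{b\in S}(\xi_b-\eta\mathbf e_2)|$. For a small $\rho>0$, let $g_b$ be the vectors $\xi_b-\eta\mathbf e_2$, scaled by a common positive factor so that this maximum equals $\rho$. Define
$$\zeta_0=\sqrt{1-\rho^2}\,\mathbf e_1,\qquad \zeta_1=\tfrac45\mathbf e_1-\tfrac35\mathbf e_2,\qquad \zeta_2=\zeta_0-\zeta_1,$$
$$\omega_-=-\zeta_1,\qquad \omega_{ij}=\zeta_0+\sum_{b\in S_{ij}}g_b=\omega_0+u_i+u_j'.$$
Here $\omega_0$ lies in the first plane. The $u_i$ and the $u'_j$ are the vertices of centered regular $r$-gons in the other two planes. Let $\Omega$ be the set of the $r^2+1$ unit vectors $\omega_{ij}$ and $\omega_-$.

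Consider the following ordered pairs of points, indexed by $e$, with the first one numbered $e=1$:
$$(6\zeta_2+\zeta_1,\ 6\zeta_2),\qquad(6\zeta_1+\zeta_2,\ 6\zeta_1),\qquad(g_b,\ 0)\quad(b\in[2r]).$$
Their $2r+4$ nonzero members are the *base points*. For a function $\phi$, let $\Delta_e\phi$ be its value at the first point of pair $e$ minus its value at the second. Write $\Delta_e(w)$ when $\phi(x)=(w\cdot x)_+$, and put
$$V(w)=\sum_e|\Delta_e(w)|,\qquad G(x)=\frac{2}{3r^2}\sum_{i,j}(\omega_{ij}\cdot x)_+-\frac13(\omega_-\cdot x)_+ .$$

**Lemma C.1.** *For sufficiently small $\rho$, the following hold.*

*(a) $V(w)\le|w|$ for all $w$. A unit vector attains equality if and only if it lies in $\Omega$.*

*(b) $\Delta_e(\omega_{ij})\ge0$ for all $e$, and $\Delta_1(\omega_{ij})>0$. Also $\Delta_1(\omega_-)=-1$, and $\Delta_e(\omega_-)=0$ for $e\ne1$.*

*(c) $G>0$ at every base point, $\Delta_1G>0$, and $\sum_e\Delta_eG=1$.*

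*Proof.* Let $\alpha=w\cdot\zeta_1$ and $\alpha'=w\cdot\zeta_2$. The first two pairs contribute
$$|(6\alpha'+\alpha)_+-(6\alpha')_+|+|(6\alpha+\alpha')_+-(6\alpha)_+|$$
to $V(w)$. This equals $\alpha+\alpha'$ if both are nonnegative, and $0$ if both are nonpositive. If $\alpha<0<\alpha'$, it is at most $-\alpha+(6\alpha+\alpha')_+\le\max\{-\alpha,\alpha+\alpha'\}$. The remaining case is symmetric. Thus
$$V(w)\le\max\{w\cdot\zeta_0,\ w\cdot\omega_-,\ -w\cdot\zeta_2\}+\max_S\ w\cdot\sum_{b\in S}g_b .$$

Let $|w|=1$, and consider which term attains the first maximum.

- If it is $w\cdot\zeta_0$, the right side is at most $\max_S|\zeta_0+\sum_Sg_b|=1$, because $\zeta_0\perp g_b$. Equality requires $w=\omega_{ij}$ for some $i,j$.
- If it is $w\cdot\omega_-$, the right side can reach $1$ only if $w\cdot\omega_-\ge1-\rho$. The directions of the $g_b$ do not depend on $\rho$, and $g_b\cdot\omega_-<0$. So for small $\rho$ the second maximum vanishes, and reaching $1$ requires $w=\omega_-$.
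- If it is $-w\cdot\zeta_2$, the right side is at most $|\zeta_2|+\rho<1$.

At $\omega_{ij}$, we have $(\alpha,\alpha')\to(4/5,1/5)$ as $\rho\to0$. So all differences are nonnegative, and their sum is $(1-\rho^2)+\rho^2=1$. At $\omega_-$, we have $\alpha=-1$ and $1/5\le\alpha'\le1$, which gives the stated differences. This proves (a), (b) and the last two claims of (c).

As $\rho\to0$, we have $G(6\zeta_2)\to2/5$ and $G(6\zeta_2+\zeta_1)\to19/15$. At every other base point, $\omega_-$ is inactive and some $\omega_{ij}$ is strictly active. ∎

Fix such a $\rho$, small enough that $\omega_0$ and $\omega_-$ are linearly independent.

### C.2 The dataset

Choose points $x_1,\dots,x_r$ such that, for all $j$,
$$\omega_{ij}\cdot x_i=r,\qquad\omega_{i'j}\cdot x_i<0\quad(i'\ne i),\qquad\omega_-\cdot x_i=2 .$$
A large multiple of $u_i$ plus a suitable vector in the first plane has these properties. Choose $x'_1,\dots,x'_r$ in the same way, with the two indices exchanged. We call the $x_i$ and $x'_j$ *centers*. Note that $G=0$ at every center. Let $v$ be the vector in the first plane with $\omega_0\cdot v=0$ and $\omega_-\cdot v=-3$.

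For small $\varepsilon>0$, the dataset $\mathcal D_\varepsilon$ has $8r+4$ points:

| Inputs | Labels |
|---|---|
| each base point $x$ | $G(x)$ |
| $x_i+\varepsilon tv$ for $t=\frac1r-1,\ 0,\ \frac1r,\ 1$ | $0,\ \varepsilon\frac{r-1}{r^2},\ \frac\varepsilon r,\ \varepsilon$ |
| $x'_j+\varepsilon tv$ for $t=0,\ 1$ | $0,\ \varepsilon$ |

Put $\kappa=\dfrac{3(r-1)}{2r^2}$.

**Lemma C.2.** *For small $\varepsilon$, some network in $\Theta(r^2+1)$ interpolates $\mathcal D_\varepsilon$ and has squared norm $L+\kappa\varepsilon^2$.*

*Proof.* Give $\omega_{ij}$ the mass $\mu_\omega=2/(3r^2)$ and the sign $s_\omega=1$. Give $\omega_-$ the mass $1/3$ and the sign $-1$. For $k\in[r]$, set
$$\delta_k(\omega_{ij})=\tfrac32\big(1(i=k)-\tfrac1r\big),\qquad\delta_k(\omega_-)=0 .$$
Let $W_1$ have rows $\sqrt{\mu_\omega}\,\omega$, and let $(W_2)_{k\omega}=\sqrt{\mu_\omega/r}\,(s_\omega+\varepsilon\delta_k(\omega))$. Let $W_3=r^{-1/2}(1,\dots,1)$, and let any further layers be the scalar $1$. Since $\sum_k\delta_k=0$, the squared norm is $L+\kappa\varepsilon^2$.

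The network computes
$$\frac1r\sum_k\big(G+\varepsilon\Gamma_k\big)_+,\qquad\Gamma_k(x)=\sum_\omega\mu_\omega\delta_k(\omega)(\omega\cdot x)_+ .$$
This equals $G$ at the base points, because $G>0$ there and $\sum_k\Gamma_k=0$. At $x_i+\varepsilon tv$, we have $G=\varepsilon t$ and $\Gamma_k=1(i=k)-1/r$. At $x'_j+\varepsilon tv$, we have $G=\varepsilon t$ and $\Gamma_k=0$. These values give the stated labels. ∎

### C.3 Every equally cheap network uses all the directions

**Proposition C.3.** *Fix $m$, and let $\varepsilon\to0$ along a sequence. Suppose $\theta_\varepsilon\in\Theta(m)$ fits $\mathcal D_\varepsilon$ with errors $o(\varepsilon^2)$ and satisfies $\|\theta_\varepsilon\|^2\le L+\kappa\varepsilon^2+o(\varepsilon^2)$. Then every limit point of $\theta_\varepsilon$ has, for each $\omega\in\Omega$, a first-layer row that is a positive multiple of $\omega$.*

*Proof.* We pass to subsequences freely and denote limits by bars. Let $w_q$ be the $q$-th row of $W_1$, and let $o_q$ be the $q$-th column of $W_2$.

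**Step 1: a sharp bound on the distance to rank one.** ReLU is $1$-Lipschitz. So for each pair $e$, with absolute values taken entrywise,
$$\Delta_ef\le|W_L|\cdots|W_2|\,\big(|\Delta_e(w_q)|\big)_q .\tag{3}$$
Summing over $e$ and using Lemma C.1 gives
$$1-o(\varepsilon^2)\le|W_L|\cdots|W_2|\,\big(V(w_q)\big)_q\le\|W_1\|_F\,\big\||W_2|\big\|_{\rm op}\prod_{l\ge3}\|W_l\|_F .\tag{4}$$
By the AM–GM inequality, the squares of the $L$ factors on the right sum to at least $L-o(\varepsilon^2)$. Therefore
$$\operatorname{dist}_F\big(|W_2|,\{\operatorname{rank}\le1\}\big)^2=\|W_2\|_F^2-\big\||W_2|\big\|_{\rm op}^2\le\kappa\varepsilon^2+o(\varepsilon^2).\tag{5}$$

**Step 2: the limit network.** In the limit, every $\|\bar W_l\|_F$ equals $1$, and (3) and (4) are equalities. By Lemma C.1(a), each nonzero $\bar w_q$ points in a direction $\omega(q)\in\Omega$. Moreover $|\bar W_l|=a_la_{l-1}^T$ for $l\ge2$, where the $a_l$ are nonnegative unit vectors, $a_1=(|\bar w_q|)_q$ and $a_L=1$.

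Equality in (3) for a pair $(g_b,0)$ gives $\bar h_l(g_b)=G(g_b)a_l$ for $2\le l<L$. Also $\bar f(g_b)=G(g_b)>0$. Hence $(\bar W_la_{l-1})_+=a_l=|\bar W_l|a_{l-1}$ for $l\ge3$, which forces $\bar W_l\ge0$. Layers $3,\dots,L$ of the limit therefore send every nonnegative vector $u$ to $a_2\cdot u$.

Next, $\Delta_1\bar f\le a_2\cdot(\bar W_2\Delta_1\bar h_1)_+$. Equality in (3) for $e=1$ then forces each nonzero entry in column $q$ of $\bar W_2$ to have the sign of $\Delta_1(\bar w_q)$. By Lemma C.1(b),
$$\bar W_2=a_2\bar g^T,\qquad \bar g_q=s_{\omega(q)}|\bar w_q|,$$
with the signs $s_\omega$ of Lemma C.2, and with $\bar g_q=0$ when $\bar w_q=0$.

Let $J$ and $I$ be the supports of $a_1$ and $a_2$. Put $\mu_q=a_{1q}^2$ and $p_k=a_{2k}^2$. Both are probability vectors.

**Step 3: $W_2$ itself is within $O(\varepsilon)$ of rank one.** Bound (5) ignores signs, so it does not control neurons that vanish in the limit. We treat them now.

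Let $A=\sum_e|W_2\Delta_eh_1|$, a sum of Euclidean norms. Then $1-o(\varepsilon^2)\le A\prod_{l\ge3}\|W_l\|_F$. By AM–GM, $2A+\sum_{l\ge3}\|W_l\|_F^2\ge L-o(\varepsilon^2)$. Thus
$$\|W_1\|_F^2+\|W_2\|_F^2-2A=O(\varepsilon^2).\tag{6}$$
Let $b$ be the unit vector along $W_2\Delta_1h_1$. By Step 2, $b\to a_2$. Write the term $e=1$ of $A$ as an inner product with $b$, and bound the other terms by the triangle inequality. The left side of (6) is then at least
$$\sum_q\Big[(|w_q|-|o_q|)^2+2|o_q|\big(|w_q|-V(w_q)\big)+2|\Delta_1(w_q)|\big(|o_q|-|b\cdot o_q|\big)\Big].$$

By Lemma C.1 and compactness, $|w|-V(w)+|\Delta_1(w)|\ge c_0|w|$ for some $c_0>0$. Let $o_q^\perp$ be the part of $o_q$ orthogonal to $b$. If $o_q\neq0$, the $q$-th summand is at least
$$(|w_q|-|o_q|)^2+c_0\frac{|w_q|}{|o_q|}|o_q^\perp|^2\ \ge\ \min\{\tfrac14,\tfrac{c_0}2\}\,|o_q^\perp|^2 .$$
The last inequality follows by considering whether $|w_q|\le|o_q|/2$. Consequently
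$$W_2=bg^T+\varepsilon E,\qquad b^TE=0,\qquad g\to\bar g,\qquad E\to\bar E .\tag{7}$$

For small $\varepsilon$, the $I\times J$ blocks of $W_2$ and $|W_2|$ differ only by the signs of their columns. So (5) also bounds the distance from this block of $W_2$ to rank one. The rank-one $I\times J$ matrices form a smooth manifold near $a_2\bar g^T$, with normal space $\{F:a_2^TF=0,\ F\bar g=0\}$ at that point. It follows that
$$\hat E:=\bar E_{I\times J}\,(\mathrm{Id}-\bar g\bar g^T)\qquad\text{satisfies}\qquad\|\hat E\|_F^2\le\kappa .\tag{8}$$

**Step 4: the network near a center.** Let $x$ be a center, and put $\tau=g\cdot h_1(x)$. By (7),
$$W_2h_1(x+\varepsilon tv)=\tau b+O(\varepsilon)\qquad(|t|\le1).$$
We claim that $\tau=O(\varepsilon)$.

- If $\tau/\varepsilon\to+\infty$, then $f(x)/\tau\to1$ by homogeneity and Step 2. This contradicts $f(x)=O(\varepsilon)$.
- If $\tau/\varepsilon\to-\infty$, the second-layer neurons in $I$ are inactive at both $x$ and $x+\varepsilon v$. The other rows of $W_2$ tend to zero, so $f(x+\varepsilon v)-f(x)=o(\varepsilon)$. This contradicts the labels.

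In particular, $\bar g\cdot\bar h_1(x)=0$ at every center. At $x_i$, this says that $r$ times the $\mu$-mass of row $i$ of the grid equals twice the mass of $\omega_-$. At $x'_j$, it says the same for column $j$. Hence $\omega_-$ has mass $1/3$, and every row and every column has mass $2/(3r)$.

No direction in $\Omega$ is orthogonal to a center. So $\big(h_1(x+\varepsilon tv)-h_1(x)\big)/\varepsilon$ converges to $t$ times the derivative of $\bar h_1$ along $v$. The derivative of $\bar g\cdot\bar h_1$ along $v$ equals $1$. Writing $c_x=\lim\tau/\varepsilon$, we obtain
$$\varepsilon^{-1}W_2h_1(x+\varepsilon tv)\to(t+c_x)a_2+\bar E\bar h_1(x).$$
The vector $\bar h_1(x)$ is supported on $J$ and orthogonal to $\bar g$. By homogeneity and Step 2,
$$\varepsilon^{-1}f(x+\varepsilon tv)\to\sum_{k\in I}p_k\big(t+B_k(x)\big)_+,\qquad B_k(x)=c_x+\frac{(\hat E\bar h_1(x))_k}{a_{2k}} .\tag{9}$$
Since $a_2^T\hat E=0$, we have $\sum_kp_kB_k(x)=c_x$.

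Now compare (9) with the labels. At $x_j'$, the first label gives $B_k\le0$ for all $k$, and the second then gives $B_k=0$. At $x_i$:

- the first label gives $B_k\le1-1/r$;
- the last two labels give slope one on $[1/r,1]$, so $B_k\ge-1/r$ and $\sum_kp_kB_k=0$;
- the first three labels are collinear, so the convex function (9) has no kink in $(1/r-1,\,1/r)$.

Therefore $c_x=0$ at every center, and
$$B_k(x_j')=0,\qquad B_k(x_i)\in\{-\tfrac1r,\ 1-\tfrac1r\},\qquad\sum_kp_kB_k(x_i)=0 .\tag{10}$$

**Step 5: row and column are independent.** For $k\in I$ and $q\in J$, put $\delta_k(q)=\hat E_{kq}/(a_{2k}a_{1q})$. Then (8) and (9) read
$$\sum_kp_k\sum_q\mu_q\delta_k(q)^2\le\kappa,\qquad B_k(x)=\sum_q\mu_q\delta_k(q)\,(\omega(q)\cdot x)_+ .\tag{11}$$

Draw a neuron $q$ with $\omega(q)\ne\omega_-$ with probability $\frac32\mu_q$, and let $(\mathsf i,\mathsf j)$ be its grid position. By Step 4, both coordinates are uniform on $[r]$. Let $d_k=2\sum_{\omega(q)=\omega_-}\mu_q\delta_k(q)$. Then
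$$B_k(x_i)=\tfrac23\,\mathbb E[\delta_k\mid\mathsf i=i]+d_k,\qquad 0=B_k(x_j')=\tfrac23\,\mathbb E[\delta_k\mid\mathsf j=j]+d_k .\tag{12}$$
Averaging over $i$ and over $j$ shows that $\sum_iB_k(x_i)=0$. By (10), each $k$ therefore has exactly one index $i(k)$ with $B_k(x_{i(k)})=1-1/r$. The last identity in (10) shows that every $i\in[r]$ occurs as some $i(k)$.

For each $k$, (12) gives
$$\sum_q\mu_q\delta_k(q)^2\ \ge\ \tfrac23\,\mathbb E\delta_k^2\ \ge\ \tfrac23\operatorname{Var}\big(\mathbb E[\delta_k\mid\mathsf i]\big)=\frac23\cdot\frac94\cdot\frac{r-1}{r^2}=\kappa .$$
By (11), both inequalities are equalities for every $k\in I$. The first equality gives $d_k=0$. The second makes $\delta_k$ a mean-zero function of $\mathsf i$, namely
$$\delta_k=\tfrac32\big(1(\mathsf i=i(k))-\tfrac1r\big).$$
The second identity in (12) now says that $\mathbb P(\mathsf i=i(k)\mid\mathsf j=j)=1/r$ for every $j$. Thus every $\omega_{ij}$ has mass $2/(3r^2)>0$, and $\omega_-$ has mass $1/3$. ∎

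### C.4 From interpolation to weight decay

**Proof of Theorem 2.** Pad $\mathcal D_\varepsilon$ to $n$ points with zero inputs and zero labels. Choose disjoint open cones, not containing $0$, around the vectors of $\Omega$. Call a network *full* if every cone contains one of its first-layer rows. Fullness is an open condition.

Consider the regularization strength $\beta_0=\varepsilon^6$ and the level
$$\lambda=\frac{\beta_0}2\big(L+\kappa\varepsilon^2+\varepsilon^3\big).$$
Every network in $\mathcal S_\lambda(N)$ has errors $O(\varepsilon^3)$ and squared norm at most $L+\kappa\varepsilon^2+\varepsilon^3$. By Proposition C.3, for small enough $\varepsilon$ all these networks are full. Fix such an $\varepsilon$. By Lemma C.2, we also have $p^*(r^2+1)<\lambda$.

Both facts persist in a neighborhood of $\mathcal D_\varepsilon$. The strict inequality persists by continuity. If fullness failed along datasets converging to $\mathcal D_\varepsilon$, the offending networks would be bounded. They would then have a limit point in $\mathcal S_\lambda(N)$ that is not full.

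For (i), suppose a network attaining $p^*$ has at most $r^2$ nonzero first-layer rows. The pruning in the proof of Proposition 1 turns it into a network in $\mathcal S_\lambda(N)$ with at most $r^2$ such rows. That network is not full, a contradiction.

For (ii), each network in $\Theta^*(r^2+1)$ is full, so it has exactly one row in each cone. The resulting bijection between slots and $\Omega$ is locally constant, and distinct permutations give distinct bijections. With one more slot, Lemma A.1 joins all the permutations.

Finally, multiplying all inputs and labels by $\sqrt{\beta/\beta_0}$ multiplies the squared loss by $\beta/\beta_0$. This transfers both statements to the prescribed $\beta$. ∎

**Proof of Corollary 2.** Clearly $m^*\le m^\sharp$, and Theorem 1(iv) gives the upper bound. For the lower bound, take the largest even $r$ with $8r+4\le n$ in Theorem 2. If $d>6$, append zero coordinates. ∎

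## D Proofs in Section 4

**Proof of Proposition 2.** Put $r=n/4$ and $\varphi=\pi/r$. In each of two orthogonal planes, take the $2r$ inputs $x_i=(\cos i\varphi,\sin i\varphi)$. For a function $\phi$ on one plane, let $\tilde\phi(x)=\phi(x)+\phi(-x)$, and define
$$D_i\phi=\frac{\tilde\phi(x_{i-1})+\tilde\phi(x_{i+1})-2\cos\varphi\,\tilde\phi(x_i)}{2\sin\varphi},\qquad i\in\mathbb Z/r\mathbb Z .$$
Suppose $\phi(x)=(w\cdot x)_+$, and $w^\perp$ has angle $i\varphi+\psi$ with $0\le\psi<\varphi$. Direct calculation gives
$$D_i\phi=|w|\frac{\sin(\varphi-\psi)}{\sin\varphi},\qquad D_{i+1}\phi=|w|\frac{\sin\psi}{\sin\varphi},$$
and all other entries vanish. Since $\varphi\le\pi/2$, the squares of these two numbers sum to at most $|w|^2$.

Using both planes, each neuron $w\in\mathbb R^4$ thus has a vector $D(w)\in\mathbb R^r\times\mathbb R^r$. It satisfies $|D(w)|\le|w|$ and has at most two nonzero entries in each half.

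Let $\Delta=\lceil8m/r\rceil\le r$. Take a $\Delta$-regular bipartite graph on $r+r$ vertices, with adjacency matrix $A$. For each edge $(i,j)$, use the neuron $w=(x_i^\perp,x_j^\perp)/\sqrt\Delta$, where $x^\perp$ is the rotation of $x$ by a right angle. Give it outgoing weights $D(w)$. This network has squared norm $4r$. Take its outputs as the labels.

Now consider any interpolating network of width $m$. Let $D$ and $O$ be the $m\times2r$ matrices whose rows are the vectors $D(w_q)$ and the outgoing weights. Applying the functionals $D_i$ to the labels gives
$$D^TO=Q:=I+A/\Delta,\qquad\operatorname{tr}Q=2r,\qquad\|Q\|_{\rm op}=2 .$$
With $e=\|O-D\|_F$, the squared norm of the network is therefore at least $\|D\|_F^2+\|O\|_F^2=4r+e^2$.

The upper right block of $D^TD$ has at most $4m\le r\Delta/2$ nonzero entries. Let $T$ agree with $Q$ at those entries of this block where $D^TD$ vanishes, and let $T$ be zero elsewhere. Then $\|T\|_{\rm op}\le1$ and $t^2:=\|T\|_F^2\ge r/(2\Delta)$. Moreover,
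$$\|DT\|_F^2=\langle T,QT\rangle-\langle DT,(O-D)T\rangle\le2t^2+e\|DT\|_F ,$$
so $\|DT\|_F\le\sqrt2\,t+e$. It follows that
$$t^2=\langle T,Q-D^TD\rangle=\langle DT,O-D\rangle\le(\sqrt2\,t+e)\,e ,$$
which forces $e\ge t/2$. Since $\Delta\le9m/r$, every interpolating network of width $m$ has squared norm at least
$$4r\Big(1+\frac1{32\Delta}\Big)\ge4r\Big(1+\frac n{1152\,m}\Big).$$
By compactness, $\liminf_{\beta\to0}2p^*(m)/\beta$ is at least this quantity. On the other hand, $0<2p^*/\beta\le4r$. Any sufficiently small $\beta$ gives the claim. ∎

**Proof of Corollary 3.** The optimal value is a finite concave function of $(A_l)$, so it is differentiable almost everywhere. The kernel tuple of any minimizer is a supergradient. Hence, at a point of differentiability, all minimizers have the same kernels.

The output matrix of each minimizer minimizes $\ell(F)+\frac\beta2\sum_i\|F_{i\cdot}\|_{K_{L-1}}^2$. This function is strictly convex on its domain, so the output is also unique. The minimizers therefore form a single fiber of $\pi$ in a sublevel set of $\mathcal L$. By Proposition 1, this fiber is path connected. ∎
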